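# BOA: Uncapped Confirmation with Logarithmically Many Stalls for Quorum-based Proof-of-Stake Blockchains

Claude

*Autonomous unpublished manuscript*

## Abstract

CoBRA protects the silent clients of a blockchain with $n=3f+1$ validators against $2f$ Byzantine or rational validators, given a worst-case bound $\Delta^*$ on message delays. While participation is below about $5/6$, it caps the value confirmed in every window of length $\Delta^*$, and a fork can still double-spend a bounded amount. We show that a cap is needed in only logarithmically many windows of the entire execution.

Our finality gadget, BOA, assumes a common clock and a base protocol with a known latency bound $\ell$. When $\Delta^*$ holds, even $2f$ Byzantine validators cannot make two clients accept conflicting ledgers. If $b\le f$ validators deviate and the network is timely from the start, transactions of any value are confirmed within $5\ell$, except during at most
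$$J(b)=\left\lfloor \log_2\frac{f+1}{f+1-b}\right\rfloor$$
*stalls* of length $\Delta^*+2\ell$. If the network stabilizes only at an unknown time, at most $2\log_2(f+1)+1$ stalls follow a warm-up of $2\Delta^*$.

We prove that $J(b)$ is exactly optimal for deterministic protocols with this safety guarantee, and that the total stall time is optimal up to $O(\ell)$ per stall. The count is optimal even among protocols that merely keep double-spending below the total stake. An optional client rule confirms a bounded value during stalls, with full reimbursement after a fork.

| Protocol | With $2f$ deviating validators | Windows in which large payments wait about $\Delta^*$, under $f$ faults |
|---|---|---|
| Multi-threshold BFT [3] | no conflicting acceptance | all |
| CoBRA [1] | bounded double-spend, reimbursed | all, while participation is below $5/6$ |
| VIPER [2] | bounded net double-spend | all |
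| **BOA** | **no conflicting acceptance** | **at most $\lfloor\log_2(f+1)\rfloor$** |
| Lower bound (deterministic) | double-spend at most the total stake | at least $\lfloor\log_2(f+1)\rfloor$ |

*Table 1. The middle column assumes the bound $\Delta^*$. The last column is for a network that is timely from the start.*

## 1. Introduction

Quorum-based State Machine Replication (SMR) is safe when at most $f$ of its $3f+1$ validators misbehave. In a Proof-of-Stake (PoS) system, a large enough double-spend can attract further validators to an attack. Avarikioti, Kokoris Kogias, Neiheiser and Stefo [1] address this with CoBRA. It tolerates $f$ Byzantine and $f$ rational validators, and it reimburses clients if up to $2f$ Byzantine validators cause a fork.

CoBRA pays for this with a cap. A fork may go unnoticed for a time $\Delta^*$, which can be orders of magnitude above the usual network delay. Within any such window, CoBRA confirms only about one validator's stake, unless roughly $5/6$ of the validators sign. A little over one sixth of the validators can therefore keep the cap in force forever by staying silent.

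The cap is justified by a lower bound [1, Theorem 3.7], which exhibits one window in which fast confirmation is dangerous. That bound does not say how often such a window can recur. This leads to our question: *over an unbounded execution, how many times can an adversary force a large payment to wait for $\Delta^*$?*

### 1.1 Related Work

**Volume-bounded finalization.** CoBRA [1], ZLB [9] and STAKESURE [8] relate the value at risk to the slashable stake. VIPER [2] measures that value by net positions instead of gross transfers, and it is optimal among rules that keep this measure below a fixed cap. It still applies the cap in every window.

**Safety beyond one third.** Momose and Ren [3] obtain synchronous safety against $2f$ faults together with the usual partially synchronous guarantees. Their commits wait for the synchrony bound. Flexible confirmation rules [5, 6] avoid waiting, but with safety against $2f$ faults they stop when more than $f/2$ validators are silent. Optimistic fast paths [4] meet the same $5/6$ threshold. Avarikioti, Sofikitis and Stefo [10] tolerate more faults by having clients relay certificates and wait.

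The resilience that we obtain is thus known. What is new is confirmation of unlimited value, at that resilience and against $f$ faults, in time independent of $\Delta^*$ outside a bounded number of windows.

### 1.2 Our Contributions

Let $b$ be the number of validators that deviate from the protocol. We assume a common clock and a base protocol with known latency bound $\ell$.

**Impossibility results.** Consider any deterministic protocol that protects silent clients against $2f$ validators under the bound $\Delta^*$. Then $b\le f$ Byzantine validators can force $J(b)$ separate delays of $\Delta^*$, even in a timely network (Theorem 3.1). Randomization saves at most a factor of about two.

**Protocol transformation.** BOA (Bounded Outages by Adaptive quorums) has the following guarantees.

- *Safety without incentives.* Under the bound $\Delta^*$, clients never accept conflicting ledgers when $b\le 2f$ (Theorem 6.1). CoBRA guarantees this only if the validators beyond the first $f$ are rational.
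- *No standing cap.* When $b\le f$ and the network is timely from the start, transactions of any value have latency at most $5\ell$ outside $J(b)$ stalls. After late stabilization and a warm-up, the number is at most $J(f)+J(b)+1$ (Theorem 6.2).
- *Insured confirmation during stalls.* Clients may opt into CoBRA's reimbursement guarantee (Theorem 6.4). With $2f+1+i$ signers, the cap is then $i+1$ stakes. Below $5/6$ participation, CoBRA allows at most about two.

We do not give a new reward analysis. When more than $f$ validators deviate, liveness rests on the kind of participation that [1] derives from its rewards, which we take as a hypothesis (Proposition 6.3).

## 2. Preliminaries

### 2.1 Model and Assumptions

**Validators.** A fixed set $N$ has $n=3f+1$ validators, each staking $D$ coins. Signatures are unforgeable. A validator is *correct* in an execution if it follows the protocol. Otherwise it *deviates*, whether it is Byzantine or rational. We write $b$ for the number that deviate.

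**Clients.** Clients are *silent*. A client accepts a ledger by checking a certificate, without observing the execution or contacting other clients.

**Time and network.** Time is discrete, the validators share a clock, and every message takes at least one step. We use two timing assumptions and always say which is needed.

- **(S)** A message sent at time $t$ arrives by $t+\Delta^*$.
- **(PS)** It arrives by $\max\{t,\mathrm{GST}\}+\Delta$, where the stabilization time GST is unknown.

The network is *timely from the start* if (PS) holds with $\mathrm{GST}=0$. Correct validators broadcast their signed messages and relay every signed message on first receipt.

**Ledgers.** A ledger is a finite sequence of entries, and the empty ledger is the genesis. We write $L\preceq L'$ if $L$ is a prefix of $L'$. Two ledgers are *compatible* if one is a prefix of the other, and they *conflict* otherwise. Prefixes of compatible ledgers are compatible. A signature of any kind on a ledger also counts for all its prefixes.

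A ledger is *valid* if each of its payments is signed by the sender and covered by the sender's balance. Latency claims concern transactions that stay valid until they are included.

**Base protocol.** An SMR protocol $\Pi$ *certifies* a ledger with the signatures of $2f+1$ validators. A validator *holds* a ledger once it has the ledger and its certificate. Everyone holds the genesis. We assume two properties.

- **(A1)** In $\Pi$, a correct validator signs only valid ledgers and never signs two conflicting ones.
- **(A2)** If $b\le f$ and (PS) holds, an entry submitted to a correct validator at time $t$ is in a ledger that every correct validator holds by $\max\{t,\mathrm{GST}\}+\ell$.

Here $\ell$ is known and does not depend on $\Delta^*$. We take $3\Delta\le \ell\le\Delta^*$. Property (A1) can be added to a partially synchronous protocol by one round of signatures on its output [5, 11]. It implies that two conflicting certificates expose at least $f+1$ deviating validators. In particular, they cannot exist if $b\le f$.

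### 2.2 Definitions and Properties

The *latency* of a transaction is the time from its submission to a correct validator until every correct validator has a certificate that makes clients accept it.

**Definition 1.** An execution has *latency $\lambda$ with $J$ stalls of length $d$* if there are at most $J$ time intervals of length $d$ such that every transaction submitted outside them has latency at most $\lambda$.

For $0\le b\le f$, let $J(b)=\lfloor\log_2\frac{f+1}{f+1-b}\rfloor$. Thus $J(b)=0$ for $b\le f/2$, and $J(f)=\lfloor\log_2(f+1)\rfloor$.

## 3. Impossibility Results

The following bound applies to every protocol with silent clients, whether or not it uses quorums. An *attack execution* is one that satisfies (S) and (PS) and has at most $2f$ deviating validators. A *timely execution* satisfies (S) and (PS) with $\mathrm{GST}=0$. The proof is in Appendix B.

**Theorem 3.1.** *Fix a deterministic protocol, $b\le f$, and times $T_1,\dots,T_{J(b)}$ with $T_{j+1}\ge T_j+\Delta^*$.*

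1. *Suppose clients never accept conflicting ledgers in an attack execution. Then there is a timely execution with at most $b$ Byzantine validators in which, for each $j$, a transaction is submitted at every time in $[T_j,T_j+\Delta^*)$, and none of them is confirmed before $T_j+\Delta^*$.*
2. *Suppose only that, in an attack execution, two clients never accept two different payments of the same $V$ coins. Then there is a timely execution with at most $b$ Byzantine validators in which, for each $j$, a payment of $V$ coins submitted at $T_j$ is not confirmed before $T_j+\Delta^*$.*

We assume that the genesis funds the accounts used by these transactions. For $V>nD$, the hypothesis of part 2 holds for every protocol that keeps the double-spent value within the total stake.

**Corollary 3.2.** *Let $\lambda<\Delta^*$. Under either hypothesis, no protocol guarantees latency $\lambda$ with fewer than $J(b)$ stalls of any fixed length in timely executions with $b$ faults. Under the first, some such execution has at least $J(b)(\Delta^*-\lambda)$ submission times with latency above $\lambda$.*

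For the first claim, space the $T_j$ so that no stall contains two of them. For the second, count the first $\Delta^*-\lambda$ steps of each interval.

## 4. BOA: Finalization Rule

**Overview.** The fast path of BOA uses a *committee* $K\subseteq N$ with $|K|\ge 2f+1$. A *quorum of $K$* is a set $Q\subseteq K$ with
$$2|Q|>|K|+2f .$$
Any two quorums of $K$ share more than $2f$ validators. In particular, every quorum has at least $2f+1$ members. A fixed committee is therefore safe for any value.

For $K=N$ this is essentially CoBRA's $5/6$ rule. When the responsive members no longer form a quorum, BOA makes them the new committee. This at least halves $|K|-2f$, which is why there are few stalls. The difficulty is to change committees safely while $2f$ validators may be forking $\Pi$, and to spend only one $\Delta^*$ on each change.

### 4.1 Checkpoints and Committees

Let $t_s=s\ell$. At time $t_s$, for each *slot* $s\ge1$, each validator submits to $\Pi$ a signed *report* for slot $s$. A report is a list of accused validators and is always a valid entry.

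**Checkpoints.** Let $C_s(L)$ be the shortest prefix of $L$ that contains, for every slot $r\le s$, reports for $r$ by $2f+1$ distinct validators. If it exists, we call it an *$s$-checkpoint*. Two compatible $s$-checkpoints are equal.

For slot $s$, we count the first report of each of the first $2f+1$ authors in the ledger. The *convicted set* $X_s$ consists of the validators accused in at least $f+1$ of these reports.

**Committees.** A ledger determines committees $K_s$ and sets $G_s\subseteq K_s$ of members in good standing. Start with $K_0=G_0=N$. At checkpoint $s$, put $G'=G_{s-1}\setminus X_s$ and apply the first case that fits.

- *Reset.* If $|G'|\le 2f$, set $K_s=G_s=N$.
- *Shrink.* If $G'$ is not a quorum of $K_{s-1}$, set $K_s=G_s=G'$.
- *Keep.* Otherwise set $K_s=K_{s-1}$ and $G_s=G'$.

A slot with a reset or a shrink is a *change*. Let $K(L)$ be the committee after the last checkpoint in $L$. The *anchor* $a(L)$ is the checkpoint of the last change in $L$, or the genesis if there is none. The recursion reads only prefixes, so
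$$K(L)=K(a(L)),\qquad\text{and}\qquad a(L)\preceq L'\ \Rightarrow\ a(L)\preceq a(L'). \tag{1}$$

### 4.2 Finality Gadget

A validator *halts* as soon as it holds two conflicting ledgers. It then stops $\Pi$ and the rules below, keeps relaying, and starts recovery.

A validator is *punctual for slot $s$* if it holds an $s$-checkpoint at time $t_{s+1}$. If it is not, it is *frozen* during $[t_{s+1},t_{s+1}+\Delta^*)$.

**Algorithm 1 (validator $p$).** At each time $t$, process all arrivals. Then, unless halted:

1. **Endorse.** If not frozen, sign an *endorsement* of the longest ledger held.
2. **Report.** If $t=t_s$, let $P$ be the longest ledger held at $t_{s-1}$. Submit a report that accuses every validator whose endorsement of $P$ is missing.
3. **Mature.** The genesis is *mature*. A ledger $M$ becomes, and remains, mature for $p$ if
   - (a) $M$ is an $s$-checkpoint that $p$ held at $t_{s+1}$, and $t\ge t_{s+1}+\Delta^*$; or
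   - (b) $p$ held $M$ at time $t-2\Delta^*$.
4. **Approve.** Sign an *approval* of each held ledger $L$ such that
   - *(slow)* $L$ is mature; or
   - *(fast)* $a(L)$ is mature and a quorum of $K(L)$ has endorsed $L$.
5. **Finalize.** A *seal* for $L$ consists of approvals of $L$ by $2f+1$ validators. On obtaining a seal, store it, finalize $L$, and sign a *finality vote* for $L$.

**Client confirmation.** A client accepts $L$ on $2f+1$ finality votes for $L$. It needs no clock and no knowledge of the committees.

**Why validators freeze.** A validator could endorse a conflicting ledger just before it learns of $M$, and news of that endorsement could take a second $\Delta^*$ to come back. Freezing excludes this. A validator may endorse during the waiting period of rule 3(a) only if it had already relayed its own $s$-checkpoint when the period began.

## 5. BOA: Recovery Mechanism

Clients that use the rule above never need reimbursement. Recovery serves to restart the system after $\Pi$ forks, and it supports a second, optional client rule.

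### 5.1 Insured Confirmation

A *cover* for $L$, with parameter $i\ge0$, consists of

- endorsements of $L$ by $2f+1+i$ validators, and
- a seal for some $S\preceq L$ such that the payments of $L$ after $S$ total at most $(i+1)D$.

The genesis counts as sealed. A validator that is not halted and has a cover for $L$ stores it and signs an *insured vote* for $L$. An *insured client* also accepts $L$ on $2f+1$ insured votes. These votes have no effect on Algorithm 1.

### 5.2 Set Agreement

On halting, each validator broadcasts its two conflicting certificates and its stored seals and covers, using the Dolev–Strong protocol [12]. We use the following guarantee of that protocol. With at most $2f$ faults and after $2f+1$ synchronous rounds, all correct validators output the same value for each sender. This value is the sender's input if the sender is correct.

Each validator runs rounds of length $2\Delta^*$ from its own halting time and buffers early messages. Invalid items in the output are discarded. We call the remainder the *evidence*.

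### 5.3 Execution and Reimbursement

Let $E$ be the set of validators that, in the evidence, either signed conflicting ledgers in $\Pi$ or signed endorsements or approvals for conflicting ledgers. Their stakes form a pool.

Let $S^*$ be the longest sealed ledger in the evidence, counting the seals inside covers. Among $S^*$ and the covered ledgers, let $L_1,\dots,L_m$ be the maximal ones under $\preceq$. Order them by a fixed rule so that $S^*\preceq L_1$.

Execute $L_1$. Then, for $j=2,\dots,m$, execute each payment of $L_j$ that has not been executed yet. The recipient is credited in full. The sender is debited as far as its balance allows, and the pool pays the *shortfall*. What is left of the pool is burned.

### 5.4 New Genesis

Validators sign the resulting state. As in [1], a *genesis certificate* consists of proofs against at least $f+1$ validators and signatures on the state by $f+1$ other validators.

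## 6. Security Guarantees

We state the guarantees here and prove them in Appendix A. Unless stated otherwise, "client" refers to the rule of Section 4.2.

**Safety and client-safety.** A mature anchor is compatible with everything a correct validator ever endorses. Two conflicting fast approvals would therefore have the same anchor and the same committee, where quorum intersection applies.

**Theorem 6.1.** *Suppose $b\le f$, with no timing assumption, or $b\le2f$ and (S) holds. Then all sealed ledgers are pairwise compatible. Every ledger accepted by a client is finalized by some correct validator, and no two clients accept conflicting ledgers.*

**Liveness and client-liveness.** A validator that blocks the fast path is convicted. Every delay can then be charged to a nearby change, and there are few changes.

**Theorem 6.2.** *Suppose $b\le f$ and (PS) holds. Every transaction submitted at or after GST has latency at most $\Delta^*+4\ell$. Moreover, whatever the values of the transactions:*

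1. *If $\mathrm{GST}=0$, the execution has latency $5\ell$ with $J(b)$ stalls of length $\Delta^*+2\ell$.*
2. *For any GST, the transactions submitted from time $\mathrm{GST}+2\Delta^*$ on have latency $5\ell$ with $J(f)+J(b)+1$ stalls of that length.*

Together with Corollary 3.2, this settles the timely case when $5\ell<\Delta^*$. The optimal number of stalls is exactly $J(b)$. The optimal worst-case total stall time for safe deterministic protocols lies between $J(b)(\Delta^*-5\ell)$ and $J(b)(\Delta^*+2\ell)$.

If rational validators deviate and $b$ exceeds $f$, the gadget stays live under intermittent participation.

**Proposition 6.3.** *Assume (S) and that no two certified ledgers conflict. Suppose there are $2f+1$ validators each of which, at arbitrarily late times, broadcasts all approvals and finality votes then due. Then every ledger held by a correct validator is eventually finalized by all correct validators and accepted by clients.*

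Endorsements and reports thus affect only speed. They give no validator a new way to censor.

**Recovery and economic restitution.** Counting signers across branches bounds the shortfall by the stake that is actually slashed.

**Theorem 6.4.** *Assume (S) and $b\le2f$. If two clients, insured or not, accept conflicting ledgers, then some correct validator halts. Within $(4f+4)\Delta^*$ of the first such halt, every correct validator has a genesis certificate for the same state, and no other state has one. Moreover:*

1. *$L_1$ extends every ledger finalized by a correct validator or accepted on finality votes.*
2. *Every payment accepted by any client, insured or not, is paid in full, and no coins are minted.*
3. *$E$ contains at least $f+1$ validators and no correct one. The total shortfall is at most $(|E|-f)D$.*

If at most $f$ validators are Byzantine, at least $|E|-f$ members of $E$ are rational. The stake that they lose is then at least the total value double-spent.

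**Proposition 6.5.** *Suppose $b\le f$ and (PS) holds. Let a transaction be submitted at time $t$, where $\mathrm{GST}=0$ or $t\ge\mathrm{GST}+2\Delta^*$. Suppose the payments first held by a correct validator during $(t-\Delta^*,t+3\ell]$ total at most $(f-b+1)D$. Then the latency of the transaction for insured clients is at most $4\ell$, even during a stall.*

## 7. Case Study

Take $n=100$, so $f=33$, and a network that is timely from the start. Theorem 6.2 gives these bounds for the entire execution.

| Deviating validators | 0–16 | 17–25 | 26–29 | 30–31 | 32 | 33 |
|---|---|---|---|---|---|---|
| Stalls | 0 | 1 | 2 | 3 | 4 | 5 |

If 25 validators remain silent, CoBRA confirms at most $D$ per window without waiting, for as long as the system runs. BOA has at most one stall, during which insured clients have a cap of $9D$. At all other times there is no cap.

## 8. Limitations and Extensions

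**Timing.** BOA uses a common clock and the known bound $\ell$, whereas CoBRA's rule uses only local timers. The gain is significant when $\Delta^*\gg\ell$. Our bounds match exactly only for $\mathrm{GST}=0$.

**Recovering validators.** A committee grows again only at a reset. If excluded validators return and committee members fail, BOA may stall where CoBRA's $5/6$ rule would not. The improvement is in the worst-case guarantee for each $b$, not in every individual execution.

**Incentives.** The latency bounds count a rational validator that withholds messages as deviating. They say nothing when $b>f$.

**Scope.** We treat a static validator set, up to and including one recovery. We have not optimized communication.

## 9. Further Related Work

**Adaptive quorums.** Taking a majority of the currently active replicas goes back to dynamic voting [13]. XPaxos [15] searches for a synchronous group of replicas. Jehl [16] bounds the number of changes in such a search, with a quadratic lower bound in his general model and a linear upper bound in a leader-based variant. Our counting argument is that of the halving algorithm [14], and our reset resembles marking algorithms for paging [20].

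**Waiting rules.** Relaying and then waiting is standard in synchronous BFT [3, 7], and a single wait of the delay bound appears in [17]. Freezing is in the spirit of leases [18].

**Recovery and lower bounds.** The last round of votes ensures that a correct validator stores whatever a client accepts. This idea is from [1, 6]. Reimbursement from slashed stake, and the counting of branches, follow [1, 8, 9]. Each stage of our lower bound is the classical partition argument [4, 19]. The new step is to iterate it without using up the attacker's $2f$ corruptions.

## Appendix A. Analysis

### A.1 Lemmas for Proving Safety

We use two facts repeatedly. First, under (S), a ledger held by a correct validator at time $t$ is held by all validators at $t+\Delta^*$. Second, the ledgers held by a validator that has not halted are pairwise compatible. By the second fact, all ledgers that one correct validator endorses or approves are pairwise compatible.

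**Lemma 1.** *Assume (S), and let $M$ be mature for a correct validator $p$. Then $M$ is compatible with (i) every ledger mature for a correct validator, and (ii) every ledger endorsed by a correct validator.*

*Proof.* The genesis is compatible with everything, so we ignore it. Then $p$ held $M$ at some time $u$, and one of the following holds.

- Rule 3(a) applied: $M$ is an $s$-checkpoint, $u=t_{s+1}$, and $p$ has not halted at $u+\Delta^*$.
- Rule 3(b) applied: $p$ has not halted at $u+2\Delta^*$.

In both cases $p$ has not halted at $u+\Delta^*$.

(i) Let $M'$ be mature for a correct $p'$, with corresponding time $u'$. By symmetry assume $u\le u'$. At time $u'+\Delta^*$, validator $p'$ holds both $M$ and $M'$ and has not halted.

(ii) Let a correct $p'$ endorse $L$ by rule 1 at time $t$. At that time it holds $L$ and is neither halted nor frozen.

If $t\ge u+\Delta^*$, then $p'$ also holds $M$ at $t$. If $t\le u$, then $p$ holds $L$ at $u+\Delta^*$. Either way, $L$ and $M$ are compatible.

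It remains to consider $u<t<u+\Delta^*$. Under rule 3(b), $p$ holds $L$ by $t+\Delta^*<u+2\Delta^*$, when it has not halted. Under rule 3(a), $p'$ is not frozen at $t$, so it held some $s$-checkpoint $M'$ at time $u$. Then $p$ holds both $M$ and $M'$ at $u+\Delta^*$. They are compatible $s$-checkpoints, so $M=M'$. Hence $p'$ holds both $M$ and $L$ at time $t$, and they are compatible. ∎

**Lemma 2.** *Assume (S) and $b\le2f$. Any two ledgers approved by correct validators are compatible.*

*Proof.* It suffices to consider ledgers $L,L'$ to which rule 4 was applied directly. A ledger approved by the fast rule has at least $2f+1$ endorsers, one of which is correct. So Lemma 1 gives the claim if either approval is slow.

Suppose both are fast and $L,L'$ conflict. The anchor $a(L)$ is mature for a correct validator, so it is compatible with $L'$ by Lemma 1(ii). We cannot have $L'\preceq a(L)$, because $a(L)\preceq L$. Thus $a(L)\preceq L'$, and (1) gives $a(L)\preceq a(L')$.

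By symmetry the two anchors are equal, so $K(L)=K(L')$ by (1). The two endorsing quorums then share more than $2f$ validators. One of these is correct and has endorsed conflicting ledgers, a contradiction. ∎

### A.2 Lemmas for Proving Liveness

In this subsection $b\le f$ and (PS) holds. Certified ledgers then form a chain, and no correct validator halts. We write $C_s,X_s,K_s,G_s$ for the objects on this chain and let $C_0$ be the genesis.

**Lemma 3.** *Let $s\ge1$.*

1. *If $t_s\ge\mathrm{GST}$, every correct validator holds $C_s$ at $t_{s+1}$, and $C_s$ is mature for it at $t_{s+1}+\Delta^*$.*
2. *Every ledger held by a correct validator before $t_s$ is a proper prefix of $C_s$.*

*Proof.* At least $2f+1$ correct validators have submitted their reports for all slots up to $s$ by time $t_s$. Part 1 follows from (A2) and rule 3(a).

For part 2, $C_s$ contains a correct validator's report for slot $s$, which did not exist before $t_s$. So $C_s$ is not a prefix of the ledger in question. The two are compatible, which gives the claim. ∎

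Let $s_0\ge1$ be the first slot with $t_{s_0}\ge\mathrm{GST}$. Correct validators are punctual for all slots $s\ge s_0$. Put $\tau=0$ if $\mathrm{GST}=0$, and $\tau=t_{s_0}+\Delta^*$ otherwise. No correct validator is frozen from time $\tau$ on, and
$$\mathrm{GST}\le\tau<\mathrm{GST}+\Delta^*+\ell .$$
Call slot $s$ *calm* if $t_{s-1}\ge\tau$.

**Lemma 4.** *Let $s$ be calm.*

1. *$X_s$ contains no correct validator.*
2. *If all correct validators hold $L$ at $t_{s-1}$, then by $t_s+\Delta$ each of them has an endorsement of $L$ from every validator outside $X_s$.*

*Proof.* Let $p$ and $v$ be correct, and let $P$ be the longest ledger held by $p$ at $t_{s-1}$. Validator $v$ holds and endorses $P$ by $t_{s-1}+\Delta$. Its endorsement reaches $p$ by $t_{s-1}+2\Delta\le t_s$. So only deviating validators accuse $v$, and there are at most $f$ of them. This proves part 1.

If $v\notin X_s$, at least $f+1$ of the counted reports do not accuse $v$. One of these is by a correct validator $p$. At time $t_s$, validator $p$ had $v$'s endorsement of a ledger extending $L$, and had relayed it. This proves part 2. ∎

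**Lemma 5.** *If $\mathrm{GST}=0$, at most $J(b)$ slots are changes. In general, at most $J(f)+J(b)+1$ calm slots are changes.*

*Proof.* Let $\mu_s=|K_s|-2f$, so $1\le\mu_s\le f+1$. At a shrink, $2|K_s|\le|K_{s-1}|+2f$, that is, $\mu_s\le\mu_{s-1}/2$. At a keep, $\mu_s=\mu_{s-1}$.

Suppose $K_r=G_r=N$ and every slot after $r$ is calm. By Lemma 4(1) and induction, each later set $G'$ contains all $n-b\ge2f+1$ correct validators. So there is no later reset, and $\mu_s\ge f+1-b$ for all $s\ge r$. If $j$ shrinks follow slot $r$, then $(f+1)/2^j\ge f+1-b$, so $j\le J(b)$. For $\mathrm{GST}=0$, take $r=0$.

In general, the calm slots before the first calm reset contain at most $\lfloor\log_2(f+1)\rfloor=J(f)$ shrinks, because $\mu_s\ge1$. If such a reset occurs, it is one more change, and at most $J(b)$ changes follow it. ∎

### A.3 Lemmas for Recovery

In this subsection (S) holds, $b\le2f$, and the first correct validator halts at time $\theta$.

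**Lemma 6.** *By time $\theta+(4f+3)\Delta^*$, all correct validators have the same evidence. It includes every seal and cover on which a correct validator voted. Moreover, $E$ contains no correct validator, and $f+1\le|E|\le2f$.*

*Proof.* All correct validators halt in $[\theta,\theta+\Delta^*]$. Rounds last $2\Delta^*$, so a message sent at the start of a round reaches every correct validator by the end of its own copy of that round. The Dolev–Strong guarantee therefore applies, and the $2f+1$ rounds end by $\theta+\Delta^*+(4f+2)\Delta^*$.

A correct validator votes only before halting, so its input contains everything it voted on. No correct validator is in $E$, by (A1) and the facts at the start of A.1. Hence $|E|\le2f$. The two conflicting certificates in a correct validator's input give $|E|\ge f+1$. ∎

**Lemma 7.** *The total shortfall is at most $(|E|-f)D$.*

*Proof.* By Lemma 2, all sealed ledgers are compatible, since every seal for a nonempty ledger contains a correct approval. So every sealed ledger in the evidence is a prefix of $S^*$.

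The ledger $L_1$ has a correct endorser or approver, or is the genesis. It is therefore certified or empty, hence valid, and it causes no shortfall. This settles the case $m=1$.

Let $m\ge2$. For $j\ge2$, the ledger $L_j$ conflicts with $L_1$, so it differs from $S^*$ and has a cover, say with parameter $i_j$. The sealed prefix of that cover lies within $S^*\preceq L_1$. Hence the payments of $L_j$ not yet executed total at most $(i_j+1)D$.

Let $Q_j$ be the set of endorsers in this cover. Let $Q_1$ be the set of endorsers in a cover of $L_1$, or the set of approvers in its seal if $L_1=S^*$. Then $|Q_1|\ge2f+1$ and $|Q_j|\ge2f+1+i_j$.

The $L_j$ pairwise conflict, so the sets $Q_j\setminus E$ are disjoint. Therefore
$$(2f+1-|E|)+\sum_{j=2}^m\bigl(2f+1+i_j-|E|\bigr)\le 3f+1-|E| .$$
Using $|E|\le2f$ and $m\ge2$, this gives
$$\sum_{j=2}^m(i_j+1)\le f-(m-1)(2f-|E|)\le|E|-f .\qquad∎$$

### A.4 Final Theorems

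**Proof of Theorem 6.1.** Every sealed ledger other than the genesis is approved, and so held, by a correct validator. If $b\le f$, such ledgers are compatible by (A1). If $b\le2f$ and (S) holds, they are compatible by Lemma 2. Any $2f+1$ finality votes include one by a correct validator, which has a seal for the ledger and has finalized it. ∎

**Proof of Theorem 6.2.** Let a transaction be submitted at time $t\ge\mathrm{GST}$. Choose $s\ge2$ with $t_{s-2}\le t<t_{s-1}$. By (A2), the transaction is in a ledger held before $t_s$. By Lemma 3, it is in $C_s$, which all correct validators hold at $t_{s+1}$.

*The general bound.* All correct validators approve $C_s$ by $t_{s+1}+\Delta^*$. They have a seal within a further $\Delta$, and $2f+1$ finality votes within another $\Delta$. Since $t_{s+1}\le t+3\ell$, the latency is at most $\Delta^*+4\ell$.

*The fast bound.* Now assume $\mathrm{GST}=0$ or $t\ge\mathrm{GST}+2\Delta^*$. Then $t_{s+1}\ge\tau$, so slot $s+2$ is calm. Suppose no change $e$ satisfies
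$$t_{s+1}-\Delta^*<t_e\le t_{s+2}. \tag{2}$$
In particular, $s+1$ and $s+2$ are not changes. By Lemma 3(2), $C_s$ does not contain checkpoint $s+2$. So $K(C_s)=K_{s+2}$. The anchor $a(C_s)$ is either the genesis or some $C_e$ with $t_e\le t_{s+1}-\Delta^*$.

This anchor is mature for every correct validator by $t_{s+2}$. If $t_e\ge\mathrm{GST}$, Lemma 3(1) makes it mature at $t_{e+1}+\Delta^*\le t_{s+2}$. If $t_e<\mathrm{GST}$, then $C_e\preceq C_{s_0}$ is held by $t_{s_0+1}<\mathrm{GST}+2\ell$. Rule 3(b) then makes it mature before $\mathrm{GST}+2\ell+2\Delta^*\le t+2\ell<t_{s+2}$.

Slot $s+2$ is a keep, so $G_{s+2}$ is a quorum of $K_{s+2}$ and is disjoint from $X_{s+2}$. By Lemma 4(2), every correct validator has endorsements of $C_s$ from all of $G_{s+2}$ by $t_{s+2}+\Delta$. It approves $C_s$ by the fast rule. Seals and finality votes follow by $t_{s+2}+3\Delta\le t_{s+3}\le t+5\ell$.

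*Counting stalls.* It remains to consider the times $t$ for which some change $e$ satisfies (2). Since $t_{s+1}>t+2\ell$ and $t_{s+2}\le t+4\ell$, we then have
$$t\in[\,t_e-4\ell,\ t_e+\Delta^*-2\ell\,),$$
an interval of length $\Delta^*+2\ell$.

Such a change is calm. This is immediate if $\mathrm{GST}=0$. Otherwise, $t_{e-1}>t+\ell-\Delta^*\ge\mathrm{GST}+\Delta^*+\ell>\tau$. Lemma 5 bounds the number of these changes, and hence of the intervals. ∎

**Proof of Proposition 6.3.** Nobody halts. A ledger held by a correct validator is held by everyone within $\Delta^*$. It is mature for everyone $2\Delta^*$ later, by rule 3(b). Each of the $2f+1$ validators eventually approves it, so everyone obtains a seal. Each of them later broadcasts a finality vote. ∎

**Proof of Theorem 6.4.** A nonempty ledger accepted under either rule has a seal or a cover. So it is approved or endorsed, and hence held, by a correct validator. If two accepted ledgers conflict, every correct validator eventually holds both and halts.

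By Lemma 6, all correct validators compute the same state by $\theta+(4f+3)\Delta^*$. There are at least $f+1$ of them and none is in $E$. So each has a genesis certificate one $\Delta^*$ later.

Any genesis certificate excludes at least $f+1$ deviating validators, which leaves at most $f-1$. One of its $f+1$ signers is therefore correct, and the certified state is unique.

A ledger finalized by a correct validator has its seal in the evidence, so it is a prefix of $S^*\preceq L_1$. With Theorem 6.1, this gives part 1.

A ledger accepted on insured votes has a correct voter, whose cover is in the evidence. So it is a prefix of some $L_j$, and its payments are executed. By Lemma 7, the pool of $|E|D$ coins pays every shortfall. This gives part 2. Part 3 is Lemmas 6 and 7. ∎

**Proof of Proposition 6.5.** Choose $s$ as in the proof of Theorem 6.2. All $2f+1+(f-b)$ correct validators have endorsed $C_s$ by $t_{s+1}\ge\tau$.

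Let $r\ge0$ be the least index with $t_r>t_{s+1}-\Delta^*-2\ell$. Then $r\le s$ and $t_r>t-\Delta^*$. If $r=0$, then $C_r$ is the genesis, which counts as sealed. If $r\ge1$, then $t_r\ge\mathrm{GST}$ and $t_{r+1}+\Delta^*\le t_{s+1}$. By Lemma 3(1), all correct validators then approve $C_r$ by $t_{s+1}$.

By Lemma 3, every payment of $C_s$ after $C_r$ was first held by a correct validator during $[t_r,t_{s+1}]\subseteq(t-\Delta^*,t+3\ell]$. These payments total at most $(f-b+1)D$.

So at $t_{s+1}+\Delta$, every correct validator has a cover for $C_s$ with $i=f-b$. The insured votes arrive by $t_{s+1}+2\Delta\le t+4\ell$. ∎

## Appendix B. Proof of Theorem 3.1

**Slow validators.** We construct a run in which every validator follows the protocol and a growing set of validators is *slow*. A message takes $\Delta^*$ steps if its sender or receiver is slow when it is sent. Otherwise it takes one step.

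Such a run has two readings. In the first, everyone is correct and the network satisfies (S). In the second, every message takes one step and the validators that eventually become slow are Byzantine. They produce the delays themselves, by holding outgoing messages and leaving incoming ones unread. Validators that never become slow have the same views in both readings.

We use the first reading for the attack, so slow validators cost the attacker no corruptions. We use the second to obtain a timely execution.

**Stages.** Fix a set $F$ of $2f$ validators, which never become slow. We maintain that just before time $T_j$, exactly
$$h_{j-1}=\left\lfloor (f+1)/2^{j-1}\right\rfloor$$
validators outside $F$ are not slow. This holds for $j=1$ with nobody slow. For $j\le J(b)$, we have $h_j=\lfloor h_{j-1}/2\rfloor\ge f+1-b\ge1$.

At stage $j$, write $T=T_j$. Among the validators outside $F$ that are not slow, choose disjoint sets $H_1,H_2$ of size $h_j$. Choose two workloads $W_1,W_2$ on fresh accounts, as follows.

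- For part 1, $W_a$ has one payment at each time in $[T,T+\Delta^*)$. All these payments use different accounts.
- For part 2, $W_a$ is a single payment at time $T$ to a client $c_a$, with $c_1\ne c_2$. Both payments spend the entire balance $V$ of the same account.

*World $a$, for $a=1,2$.* At time $T$, every validator outside $F\cup H_a$ becomes slow. Workload $W_a$ is submitted to the validators in $F\cup H_a$. The other workload is never signed.

Call World $a$ *quick* if, before time $T+\Delta^*$, some validator in $F\cup H_a$ has a certificate that makes clients accept a transaction of $W_a$. We claim that the two worlds are not both quick.

*World 3.* The run before $T$ is unchanged and is taken in the first reading. Only $F$ deviates, and only from time $T$ on. Each member of $F$ runs two copies of its state. *Side $a$* consists of $H_a$ and the $a$-th copies of the members of $F$, and it receives workload $W_a$.

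Messages sent before $T$ arrive as already scheduled. Those that reach a member of $F$ at or after $T$ are given to both copies. Messages within a side take one step. Every other message sent in $[T,T+\Delta^*)$ arrives at time $T+\Delta^*$. From then on all messages take one step. This is an attack execution with $\mathrm{GST}=T+\Delta^*$.

Before $T+\Delta^*$, side $a$ receives only the messages sent before $T$, its own messages, and $W_a$. The same is true of $F\cup H_a$ in World $a$, with the same timing. By induction on time, their views coincide.

If both worlds are quick, both certificates therefore exist in World 3, and silent clients accept them. In part 1, the ledger accepted on side $a$ contains a transaction of $W_a$ and none of the other workload. So the two ledgers conflict. In part 2, clients $c_1$ and $c_2$ accept different payments of the same $V$ coins. Either outcome contradicts the hypothesis, which proves the claim.

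**Conclusion.** Continue the run with a world that is not quick. This maintains the invariant. Later stages begin no earlier than $T+\Delta^*$, so they do not affect this one.

After stage $J(b)$, the number of slow validators is $f+1-h_{J(b)}\le b$. In the second reading, the run is a timely execution with at most $b$ Byzantine validators. Its correct validators belonged to the chosen set $F\cup H_a$ at every stage. So each of them received the workload of stage $j$, and none had a certificate for any of its transactions before $T_j+\Delta^*$. ∎

**Randomized protocols.** Suppose the event excluded by the hypothesis has probability at most $\varepsilon$ under every attack. In World 3, give both copies of each member of $F$ that member's random tape. Each side is then distributed as in the corresponding world.

If World $a$ is quick with probability $\pi_a$, it follows that $\pi_1+\pi_2\le1+\varepsilon$. At each stage, continue with the world of smaller $\pi_a$. The expected number of stages that are not quick is then at least $(1-\varepsilon)J(b)/2$.
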